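# Neural Path Kernel Without Path Counting: A Short Proof and the Role of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fully connected network of depth $d$ and width $w$ whose gates are frozen, and whose weights are i.i.d., centred, of finite fourth moment and independent of the gates. A theorem of Lakshminarayanan and Singh identifies the mean of its *neural tangent kernel* with a multiple of the *neural path kernel*, and bounds the variance of the entries. We give a short proof that counts no paths. It uses the variance of one quadratic form and one scalar recursion.

For bounded inputs and a weight distribution of fixed shape, we obtain the stated variance bound for all gates at every fixed depth. Under the original condition $4d<w^2$, we also obtain it uniformly in the depth when a fixed fraction of each layer is off. For arbitrary gates, we show that the bound is false if its constant is required to be independent of the depth.

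## 1 Introduction

The *neural tangent kernel* (NTK) is the Gram matrix of the gradients of a network's output with respect to its weights, and it governs the training of wide networks by gradient descent [4, 5]. Lakshminarayanan and Singh [1] study this matrix in the *fixed neural path feature* (NPF) regime. There the gates come from a separate network that is never trained, and they determine a second Gram matrix $H$, the *neural path kernel* (NPK).

Let $K_0$ be the NTK at initialisation, $d_{in}$ the input dimension and $\sigma^2$ the variance of a weight. For centred i.i.d. weights that have a finite fourth moment and are independent of the NPFs, the main result of [1], its Theorem 4.1, makes two assertions. The first is $\mathbb{E}[K_0]=d\sigma^{2(d-1)}H$. The second is that, when $4d<w^2$,

$$\mathrm{Var}[K_0(s,s')]\le C\, d_{in}^2\,\sigma^{4(d-1)}\max\{d^2w^{2(d-2)+1},\ d^3w^{2(d-2)}\}, \tag{1}$$

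where the constant $C$ is hidden in an $O(\cdot)$.

**Question I (Proof):** The existing proofs [2, 3] expand the second moment of $K_0$ over quadruples of paths. Can this be avoided?

**Question II (Constant):** The statement in [1] does not say what $C$ may depend on, and it is applied there with $w\to\infty$. Is $C$ independent of the depth?

We answer Question I by writing the gradient for each layer as the input multiplied by $d-1$ independent random factors, and attaching these factors one at a time. This proves the formula for the mean. It also proves (1) for all gates and all widths, with $C$ depending only on the depth, the kurtosis of the weights and a bound on the input coordinates (Theorem 4.1).

The answer to Question II depends on the gates. If at most a fixed fraction $\mu<1$ of each layer is on and $4d<w^2$, then $C$ can be chosen independently of $d$. If all gates are on, it cannot, whatever the weight distribution (Proposition 5.1). So we prove the theorem of [1] in full as a statement about growing width, and we disprove the reading in which one constant serves all depths and all gates.

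## 2 Fixed Gates: Writing the Gradient as a Product

**Notation:** We write $[n]=\{1,\dots,n\}$. For matrices or vectors, $\langle U,U'\rangle=\mathrm{tr}(UU'^\top)$ and $\|U\|^2=\langle U,U\rangle$. The inputs are $x_s\in\mathbb{R}^{d_{in}}$, $s\in[n]$, and the depth is $d\ge2$. The initial weights $\Theta_0$ form matrices $W_l=\Theta_0(l)^\top$, where $W_1$ is $w\times d_{in}$, $W_d$ is $1\times w$, and the others are $w\times w$.

### 2.1 Gates and the Neural Path Kernel

Let $G_s(l,i)\in[0,1]$ be the gate of unit $i$ in hidden layer $l$ for the input $x_s$. This covers both hard and soft gates. With $D_{s,l}=\mathrm{diag}(G_s(l,i),\,i\in[w])$, the output is

$$\hat y(x_s)=W_dD_{s,d-1}W_{d-1}\cdots D_{s,1}W_1x_s.$$

Define the overlaps and their maximum by

$$\tau(s,s',l)=\sum_{i=1}^wG_s(l,i)G_{s'}(l,i),\qquad m=\max_{s,l}\tau(s,s,l)\le w.$$

For hard gates, $m$ is the largest number of units that are on in a layer. By Cauchy–Schwarz, $0\le\tau(s,s',l)\le m$.

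A path is a tuple $p=(i_0,\dots,i_{d-1})\in[d_{in}]\times[w]^{d-1}$. The NPF of $x_s$ is the vector with entries $\phi_s(p)=x_s(i_0)\prod_{l=1}^{d-1}G_s(l,i_l)$, and the NPK is $H(s,s')=\langle\phi_s,\phi_{s'}\rangle$. Summing over each $i_l$ separately gives the product formula noted in [1]:

$$H(s,s')=\langle x_s,x_{s'}\rangle\prod_{l=1}^{d-1}\tau(s,s',l). \tag{2}$$

### 2.2 Gradient with the Input in the Middle

Since the gates are frozen, the output has the form $\delta^\top W_lz$, where neither $z$ nor $\delta$ involves $W_l$. Its gradient with respect to $\Theta_0(l)$ is $z\delta^\top$, that is,

$$\psi_{s,l}=(D_{s,l-1}W_{l-1})\cdots(D_{s,1}W_1)\ \ x_s\ \ (W_dD_{s,d-1})\cdots(W_{l+1}D_{s,l}). \tag{3}$$

There are no factors on the left when $l=1$, and none on the right when $l=d$. The NTK is

$$K_0=\sum_{l=1}^dK^l,\qquad K^l(s,s')=\langle\psi_{s,l},\psi_{s',l}\rangle. \tag{4}$$

Formula (3) has $d-1$ bracketed factors. Each contains a different weight matrix, and the gates of each hidden layer occur in exactly one of them.

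## 3 Path Counting: Comparison with Prior Results

The preprint [1] states the theorem without proof. For weights uniform on $\{-\sigma,+\sigma\}$, the same statement appears in [2], and its infinite width consequence appears in [3]. The variance calculations in these two papers (see [3, Appendix B]) evaluate sums indexed by four paths and two weights.

Hanin and Nica [7] also analyse quadruples of paths, for the diagonal of the NTK of an ordinary ReLU network. They find a normalised second moment that is exponential in $d/w$. Their result already suggests that $d/w$, rather than $d/w^2$, is the relevant ratio in (1).

Our ingredients are standard. The splitting of a layer's gradient into a forward and a backward vector is back-propagation, as used for the NTK in [4, 5]. The variance formula (5) below is classical. The closest precedent for our recursion is the work of Hanin and Rolnick [6], who treat the squared length of the activations as a martingale and bound its second moment across layers. Martingale arguments for the ReLU NTK appear in [8].

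The simplification here comes from applying such a recursion to the whole product (3), for all pairs of inputs at once. The forward and backward passes, the diagonal and off-diagonal entries, and the mean and variance are then handled by one argument. The upper bound needs no covariance between different layers, and no symmetry or tail assumption on the weights beyond the fourth moment.

## 4 Fixed NPF Regime: Mean and Variance

**Assumption 1 (Independent Initialisation).** *The weights $\Theta_0$ are independent of the NPFs. They are i.i.d., with mean $0$, variance $\sigma^2>0$ and fourth moment $\kappa\sigma^4<\infty$.*

Throughout, we put $c=\max\{2,\kappa-1\}$. Thus $c=2$ for Gaussian, uniform and $\pm\sigma$ weights.

**Theorem 4.1 (Main Result).** *Under Assumption 1, the following hold conditionally on the NPFs, for all $s,s'\in[n]$.*

*(i)* $\mathbb{E}[K_0(s,s')]=d\sigma^{2(d-1)}H(s,s')$.

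*(ii)* $\mathrm{Var}[K_0(s,s')]\le d^2\sigma^{4(d-1)}\|x_s\|^2\|x_{s'}\|^2\left[(m^2+cm)^{d-1}-m^{2(d-1)}\right]$.

*(iii) Suppose that all input coordinates lie in $[-B,B]$.*

- *(a) For all gates and all widths, (1) holds with $C=cB^4(d-1)(1+c)^{d-2}$.*
- *(b) If $4d<w^2$ and $m\le\mu w$ for some $\mu\in(0,1)$, then (1) holds with $C$ depending only on $\kappa$, $B$ and $\mu$.*

**Remark on Assumption 1:** This is the assumption of [1], whose fourth moment $\sigma'^2$ is our $\kappa\sigma^4$. The output, and hence $K_0$, depends on the gates only through the NPFs. After conditioning, we may therefore regard the gates as any deterministic array that produces the given NPFs. The conditioning is implicit in [1], where $H$ itself appears in the formula for the mean.

**Remark on Theorem 4.1:** Parts (i) and (iii)(a) are the theorem of [1]. The dependence of $C$ on $B$ and $\kappa$ is unavoidable. Indeed, the variance is homogeneous of degree four in the inputs. Also, for $d=2$, a scalar input $1$ and all gates on, $K_0$ is the sum of the squares of $2w$ weights, so its variance is $2w(\kappa-1)\sigma^4$.

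### 4.1 One Gated Layer

**Lemma 4.1.** *Let $U,U'$ be fixed matrices of the same size. Let $W$ have $w$ rows and i.i.d. entries of mean $0$, variance $1$ and fourth moment $\kappa$. Let $D=\mathrm{diag}(g)$ and $D'=\mathrm{diag}(g')$ with $g,g'\in[0,1]^w$, and put $\tau=\sum_ig_ig_i'$. Then $S=\langle DWU,D'WU'\rangle$ satisfies*

$$\mathbb{E}[S]=\tau\langle U,U'\rangle,\qquad \mathrm{Var}[S]\le c\,\tau\,\|U\|^2\|U'\|^2.$$

*By transposition, the same holds for $\langle UWD,U'WD'\rangle$ when $W$ has $w$ columns.*

*Proof.* Put $M=UU'^\top$, so that $\mathrm{tr}\,M=\langle U,U'\rangle$ and $\|M\|\le\|U\|\|U'\|$. For a row $\xi^\top$ of $W$,

$$\xi^\top M\xi=\mathrm{tr}\,M+\sum_jM_{jj}(\xi_j^2-1)+\sum_{j<k}(M_{jk}+M_{kj})\,\xi_j\xi_k.$$

The variables $\xi_j^2-1$ and $\xi_j\xi_k$ $(j<k)$ are centred and pairwise uncorrelated. Hence $\xi^\top M\xi$ has mean $\mathrm{tr}\,M$, and

$$\mathrm{Var}[\xi^\top M\xi]=(\kappa-1)\sum_jM_{jj}^2+\sum_{j<k}(M_{jk}+M_{kj})^2\le c\|M\|^2. \tag{5}$$

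Now $S$ is a sum of $w$ independent copies of $\xi^\top M\xi$ with coefficients $g_ig_i'$. These coefficients sum to $\tau$, and their squares sum to at most $\tau$. $\square$

### 4.2 Proof of the Main Result

With the gates held fixed, $K_0(s,s')$ and $H(s,s')$ are bilinear in $(x_s,x_{s'})$, and $K_0$ is homogeneous of degree $2(d-1)$ in the weights. In proving (i) and (ii), we may thus assume that $\sigma=1$ and that every $\|x_s\|=1$.

Fix $l$. Build the product (3) outwards from $x_s$, attaching first the left factors and then the right factors. Let $U_{s,k}$ be the result after $k$ factors, and put $S_k(s,s')=\langle U_{s,k},U_{s',k}\rangle$. Then $S_0(s,s')=\langle x_s,x_{s'}\rangle$ and $S_{d-1}=K^l$.

Let $\tau_k(s,s')\le m$ be the overlap of the gates in the $k$-th factor. The weights in that factor are independent of $\mathcal{F}_{k-1}$, the $\sigma$-field generated by the earlier factors. Lemma 4.1 therefore gives

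$$\begin{aligned}\mathbb{E}[S_k(s,s')\mid\mathcal{F}_{k-1}]&=\tau_k(s,s')\,S_{k-1}(s,s'),\\ \mathrm{Var}[S_k(s,s')\mid\mathcal{F}_{k-1}]&\le cm\,S_{k-1}(s,s)\,S_{k-1}(s',s').\end{aligned} \tag{6}$$

**Mean:** Iterating the first line of (6) gives $\mathbb{E}[S_k(s,s')]=\langle x_s,x_{s'}\rangle\prod_{j\le k}\tau_j(s,s')$. At $k=d-1$ every hidden layer has occurred once, so $\mathbb{E}[K^l]=H$ by (2). Summing over $l$ proves (i).

**Variance:** Let $v_k=\max_{s,s'}\mathrm{Var}[S_k(s,s')]$, so that $v_0=0$. Since $0\le\mathbb{E}[S_k(s,s)]\le m^k$, we have $\mathbb{E}[S_k(s,s)^2]\le v_k+m^{2k}$ for every $s$. The law of total variance, (6) and Cauchy–Schwarz now give

$$v_k\le m^2v_{k-1}+cm\,\big(v_{k-1}+m^{2(k-1)}\big).$$

Adding $m^{2k}$ to both sides, we get

$$v_k+m^{2k}\le(m^2+cm)\big(v_{k-1}+m^{2(k-1)}\big).$$

Hence $\mathrm{Var}[K^l(s,s')]\le v_{d-1}\le(m^2+cm)^{d-1}-m^{2(d-1)}$. The standard deviation of the sum (4) is at most the sum of the $d$ standard deviations, which proves (ii).

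**Constants:** Return to general $\sigma$ and inputs, and put $\rho=m(m+c)/w^2$. By the mean value theorem, the square bracket in (ii) is at most

$$(d-1)\,cm\,(m^2+cm)^{d-2}\le c(d-1)\rho^{d-2}\,w^{2(d-2)+1}.$$

Since $\|x_s\|^2\le B^2d_{in}$, inequality (1) holds with

$$C=cB^4(d-1)\rho^{d-2}. \tag{7}$$

Part (a) follows from $\rho\le1+c/w\le1+c$.

For part (b), suppose first that $w\ge c/(1-\mu)$. Then $m+c\le w$, so $\rho\le\mu$ and $(d-1)\rho^{d-2}\le\sum_{j\ge0}\mu^j=1/(1-\mu)$. If instead $w<c/(1-\mu)$, then $4d<w^2$ bounds $d$ in terms of $c$ and $\mu$, and part (a) applies. $\square$

### 4.3 Two Applications: Large Width and Random NPFs

• *Large width:* The bracket in (ii) is increasing in $m$. For $\sigma^2=a/w$, the variance is therefore at most

$$d^2a^{2(d-1)}\|x_s\|^2\|x_{s'}\|^2\left[(1+c/w)^{d-1}-1\right].$$

With $d$, $a$, $\kappa$ and the inputs fixed, $K_0-d\sigma^{2(d-1)}H\to0$ in mean square as $w\to\infty$. This is the infinite width statement of [1, 3].

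• *Random NPFs:* Suppose that hard gates are produced by a gating network with i.i.d. symmetric weights, independent of $\Theta_0$. For a fixed input, given the earlier layers, the gates of a layer are independent and each is on with probability at most $1/2$. By Hoeffding's inequality and a union bound, $m\le3w/4$ except with probability at most $nd\,e^{-w/8}$. Outside this event, the depth-uniform bound (iii)(b) applies whenever $4d<w^2$ and the input coordinates lie in $[-B,B]$.

## 5 Role of Depth: Fixed Depth vs Growing Depth

This section is not needed for the proof of Theorem 4.1. It shows that the dependence on $d$ in part (iii)(a) cannot be removed. Take a single scalar input $x_1=1$, and let every gate equal $1$. A gating network with hard gates and positive weights produces this configuration.

**Proposition 5.1.** *In this configuration, for $w\ge2$ and every weight distribution allowed by Assumption 1,*

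$$\mathrm{Var}[K_0]\ge\tfrac13(d-2)^3\,\sigma^{4(d-1)}\,w^{2(d-2)+1}.$$

*Proof.* Take $\sigma=1$. Put $z_k=W_k\cdots W_1$ and $\delta_l^\top=W_d\cdots W_{l+1}$, with $z_0=\delta_d=1$. Then $K^l=\|z_{l-1}\|^2\|\delta_l\|^2$. Lemma 4.1 gives $\mathbb{E}\|z_k\|^2=w^k$ for $k<d$, $\mathbb{E}\|\delta_l\|^2=w^{d-l}$ and $\mathbb{E}[K^l]=w^{d-1}$.

*Step 1: variance of the forward pass.* Let $V_k=\mathrm{Var}[\|z_k\|^2]$, and take $2\le k<d$. Given $z_{k-1}=u$, the variable $\|z_k\|^2$ has mean $w\|u\|^2$. By the equality in (5) with $M=uu^\top$, and since $\kappa\ge1$, its variance is at least $2w\sum_{i\ne j}u_i^2u_j^2$.

Given $z_{k-2}$, the coordinates of $u$ are independent, each with second moment $\|z_{k-2}\|^2$. So for $i\neq j$ we have $\mathbb{E}[u_i^2u_j^2]=\mathbb{E}\|z_{k-2}\|^4\ge w^{2(k-2)}$. The law of total variance yields

$$V_k\ge w^2V_{k-1}+2w^2(w-1)w^{2(k-2)}\ge w^2V_{k-1}+w^{2k-1}.$$

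By induction, $V_k\ge(k-1)_+\,w^{2k-1}$ for $0\le k<d$, where $t_+=\max\{t,0\}$.

*Step 2: covariances.* For $l<l'$, let $N=W_{l'-1}\cdots W_{l+1}$, which is the $w\times w$ identity if $l'=l+1$. Then $\mathbb{E}\|N\|^2=w^{l'-l}$, and

$$K^lK^{l'}=\|z_{l-1}\|^2\,\|NW_lz_{l-1}\|^2\,\|\delta_{l'}^\top W_{l'}N\|^2\,\|\delta_{l'}\|^2.$$

The five objects $z_{l-1},W_l,N,W_{l'},\delta_{l'}$ are independent. Average first over $W_l$ and $W_{l'}$, using $\mathbb{E}\|XWY\|^2=\|X\|^2\|Y\|^2$ for fixed $X,Y$. Jensen's inequality then gives

$$\mathbb{E}[K^lK^{l'}]=\mathbb{E}\|z_{l-1}\|^4\ \mathbb{E}\|N\|^4\ \mathbb{E}\|\delta_{l'}\|^4\ge w^{2(d-l)}\,\mathbb{E}\|z_{l-1}\|^4.$$

The final bound also holds for $l=l'$, because $\mathbb{E}\|\delta_l\|^4\ge w^{2(d-l)}$. Subtracting $w^{2(d-1)}$, we find for all $l\le l'$ that

$$\mathrm{Cov}(K^l,K^{l'})\ge w^{2(d-l)}V_{l-1}\ge(l-2)_+\,w^{2(d-2)+1}.$$

Finally, sum over all pairs of layers, using

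$$\sum_{l,l'\in[d]}(\min\{l,l'\}-2)_+=\sum_{t=3}^{d}(d-t+1)^2\ge\tfrac13(d-2)^3.\qquad\square$$

**Observations:**

• Any constant $C$ for which (1) holds in this configuration satisfies $C\ge\frac13(1-2/d)^3\min\{d,w\}$. Under $4d<w^2$, this tends to infinity with $d$. The depth-uniform reading of (1) thus fails for every weight distribution, including the $\pm\sigma$ weights of [2].

• Fix the shape of the weight distribution, take $B=1$, and consider any family of pairs $(d,w)$ with $4d<w^2$. By Theorem 4.1 and Proposition 5.1, a single constant in (1) works for all gates exactly when $d$ is bounded on that family.

• For $3\le d\le w$, (7) gives $C\le ce^cB^4(d-1)$. In this range, for fixed $\kappa$ and $B=1$, the best constant over all gates is therefore of order $d$.
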